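# Approximating Weighted Bounded-Width Cutsets in Linear Time and in Changing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An *η-cutset* of a graph is a set of vertices whose removal leaves treewidth at most $\eta$. Loop cutsets of Bayesian networks reduce to the case $\eta=1$. For every fixed $\eta$ and arbitrary positive vertex weights, we give a deterministic linear-time algorithm that finds an $\eta$-cutset whose weight is within a factor $2^{O(\eta)}$ of the minimum. We then maintain this guarantee in an arbitrary $n$-vertex graph under edge insertions and deletions, in $O(\log^3 n)$ worst-case time per update. In the dynamic setting the weights stay fixed and the cutset is stored implicitly: its weight is always available, and its vertices can be tested or listed in $O(\log^2 n)$ time each.

## 1 Introduction

Inference by conditioning enumerates the values of some variables and solves a simpler network for each assignment. In Pearl's method the simpler network is singly connected [Pe86]. More generally it may have treewidth at most $\eta$, which trades memory for fewer assignments [BD04]. If each variable is weighted by the logarithm of its number of values, the best set to condition on is an $\eta$-cutset of minimum weight. This problem is also known as Weighted Treewidth-$\eta$ Deletion.

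Becker and Geiger [BG94] approximated the case $\eta=1$ within a factor of 2. Their algorithm, MGA, is deterministic, accepts arbitrary weights, and takes $O(m+n\log n)$ time on a graph with $n$ vertices and $m$ edges. These properties have been hard to keep for larger $\eta$. Without weights, a constant ratio was obtained in [FLMS12] and the ratio $O(\log\eta)$ in [GLL19]. With weights, [ALM18] obtained polylogarithmic ratios and [KLT21] obtained constant ratios for special target classes. Włodarczyk [Wl25] then achieved a constant ratio for every $\eta$, with a randomized algorithm that runs in time $n^{O(\eta)}$.

A network may also change, for example while its structure is being edited or learned. Korhonen [Ko25] maintains a tree decomposition in $O(\log n)$ amortized time when the whole graph has bounded treewidth. Bertram et al. [BHJK25] maintain a constant-factor estimate of the optimum for unweighted problems of our kind. Their time bound is also amortized, and their graphs must exclude a fixed topological minor.

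This paper presents an algorithm, called SGA, whose performance ratio is $2^{O(\eta)}$ for arbitrary weights and arbitrary graphs. It is deterministic and, for fixed $\eta$, runs in $O(n+m)$ time (Theorem 5). Our main result is that the same ratio can be maintained under edge updates in $O(\log^3 n)$ worst-case time, with fixed weights and an implicitly stored cutset (Theorem 10). Both results extend to deletion into any hereditary class of bounded treewidth that is definable in monadic second-order logic. We also obtain a worst-case dynamic form of Courcelle's theorem for every fixed treewidth (Corollary 11). Such a result was given for treewidth 2 in [Bo93], while the general result of [Ko25] is amortized.

The main difficulty comes from the weights. A large part of the graph that is attached through a few vertices can neither be replaced by a small equivalent graph in the usual way, nor be detached cheaply. We instead precompute the cheapest ways to tear such a part in two. Tearing makes its boundary smaller, so all future tears can be prepared in constant time. We then apply the weight revision of MGA, which goes back to [Cl83], to tears as well as to vertices.

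Several ingredients come from earlier work. The principle that a cutset must touch a constant fraction of an irreducible graph is from [FLMS12], and the closest form to ours is Theorem 1.1 of [Wl25]. The uncrossing of well-linked parts and a potential exponential in the boundary size are from [Ko25]. Shrinking a graph by small local merges appears in [BH98, BHJK25]. Redoing only the end of a primal-dual run appears in [AAG19], and rebuilding in the background appears in [OL81].

The update time cannot be $o(\log n)$. For $\eta=1$ any finite ratio reveals whether the graph is a forest, and maintaining this requires logarithmic time [PD06].

Section 2 defines the problem. Section 3 presents SGA and analyzes it in a form that allows updates during the run. Section 4 gives the dynamic algorithm.

## 2 The η-Cutset Problem

Let $G=(V,E)$ be a simple undirected graph with weights $w:V\to\mathbb R^+$, and write $w(X)=\sum_{v\in X}w(v)$. A *tree decomposition* of $G$ is a tree of vertex sets, called *bags*, in which every edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one. A set $F$ is an *η-cutset* if $G-F$ has treewidth at most $\eta$.

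For a Bayesian network, take $G$ to be its moral graph and $w(v)$ the logarithm of the number of values of $v$. A performance ratio of $c$ then means that the number of assignments is at most the $c$-th power of the minimum. For loop cutsets, take $\eta=1$ and the splitting graph described in [BG94], with its infinite weights replaced by sufficiently large numbers. Changing one arc of the network changes one edge of the splitting graph.

We solve a somewhat more general problem. Fix $\eta\ge1$ and a nonempty class $\mathcal C$ of graphs of treewidth at most $\eta$. We assume that $\mathcal C$ is closed under vertex deletion and is defined by a sentence of monadic second-order logic (MSO). A *$\mathcal C$-cutset* is a set $F$ with $G-F\in\mathcal C$. Every $\mathcal C$-cutset is an $\eta$-cutset. Every minor-closed class of treewidth at most $\eta$ qualifies, because it has finitely many excluded minors [RS90]. This includes the class of all graphs of treewidth at most $\eta$.

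Constants in running times depend on $\eta$ and $\mathcal C$. Arithmetic on weights has unit cost. We use two standard facts.

**Separators** [CFK15, Chapter 7]. If a graph has treewidth at most $\eta$ and $S$ is a set of its vertices, then its vertices can be partitioned into $A,B,Z$ so that no edge joins $A$ to $B$, $|Z|\le\eta+1$, and $|A\cap S|,|B\cap S|\le 2|S|/3$.

**Types** [Co90, ALS91]. Fix an MSO sentence. Graphs with a bounded list of distinguished vertices fall into finitely many *types*, and the type determines whether the sentence holds. If such graphs are glued along distinguished vertices, or some vertices cease to be distinguished, the resulting type can be computed from the given types.

## 3 An Algorithm for the Weighted Cutset Problem

We first find a light set $X$ together with a decomposition of $G-X$ into bags of constant size. The problem on $G-X$ is then solved exactly. The following constants are used throughout:

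$$K=5\eta+6,\quad R=2K,\quad M=2\cdot3^R,\quad L=2^RM,\quad \gamma=\frac1{32LR},\quad s_0=\frac{48}{\gamma}.$$

### 3.1 States and Cuts

A *node* $p$ has three disjoint vertex sets: its *boundary* $\partial p$, its *local* vertices, and its *dead* vertices. Their union is its *bag*. It also has a list of children, whose boundaries are contained in its bag.

An *atom* is a childless node that represents a vertex $v$ or an edge $uv$. Its boundary is $\{v\}$ or $\{u,v\}$, and it has no local or dead vertices. All other nodes are *compound*, and they too may be childless. The nodes *below* $p$ are $p$ and its descendants. The *interior* $\operatorname{int}(p)$ consists of the local vertices of all nodes below $p$.

A *state* for $G$ is a vertex set $X$ and a forest of nodes such that:

1. The forest has exactly one atom for each vertex and each edge of $G$.
2. Dead vertices belong to $X$. A local vertex of $p$ is outside $X$ and occurs only in bags below $p$.
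3. Every boundary has at most $R$ vertices.

Vertices outside $X$ are *live*. Two consequences of the definition will be used repeatedly. Every vertex in a bag below $p$ lies in $\partial p\cup\operatorname{int}(p)\cup X$. Also, a vertex of $\operatorname{int}(p)$ lies neither in $\partial p$ nor in a bag that is not below $p$.

Every vertex and every node has a nonnegative *credit*, written $\operatorname{cr}(\cdot)$. In the *initial state* the forest consists of the atoms alone, $X$ is empty, and all credits are zero.

**Cuts.** An *interface* of $p$ consists of a labeling of $\partial p$ by the symbols $A,B,Z,Y$ and an integer $z$ with

$$0\le z<\min(a,b), \tag{1}$$

where $a$ and $b$ count the labels $A$ and $B$. The symbols stand for the two sides, the separator between them, and the deleted vertices.

Atoms have no cuts. A *cut* of a compound node $p$ with a given interface consists of:

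- an extension of the labeling to the bag of $p$, in which the dead vertices are labeled $Y$;
- for each child $q$ whose boundary receives both an $A$ and a $B$, a cut of $q$ whose interface has these labels and some integer $z_q$.

We require that $z$ equal $\sum_q z_q$ plus the number of local vertices of $p$ labeled $Z$.

The cut *tears* $p$ and all nodes torn by the cuts of its children. It *deletes* the local vertices of torn nodes that are labeled $Y$, and it *exposes* those that are labeled $Z$. Thus it exposes exactly $z$ vertices. Its *price* is

$$\sum_{v\text{ deleted}}\bigl(w(v)-\operatorname{cr}(v)\bigr)-\sum_{q\text{ torn}}\operatorname{cr}(q). \tag{2}$$

A cut of a root is *legal* if the boundary vertices labeled $Y$ are exactly those in $X$.

A cut defines two compound nodes $p_A$ and $p_B$, the *halves* of $p$. The half $p_A$ is as follows.

- Its boundary consists of the exposed vertices and the vertices of $\partial p$ labeled $A$ or $Z$.
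- Its local vertices are the local vertices of $p$ labeled $A$.
- Its dead vertices are the vertices of the bag of $p$ labeled $Y$.
- Its children are the halves $q_A$ of the torn children $q$, and the untorn children with no $B$ on their boundary.

The half $p_B$ is defined symmetrically, except that it takes the remaining untorn children. Each half has credit $\operatorname{cr}(p)$. By Eq. 1, the boundary of each half is smaller than the set of vertices of $\partial p$ not labeled $Y$. In particular,

$$|\partial p_A|<|\partial p|,\qquad |\partial p_B|<|\partial p|. \tag{3}$$

**Operations.** We change a state in four ways.

*Removing* a live vertex on the boundary of a root adds it to $X$.

*Merging* applies to a set $Q$ of roots. The *border* of $Q$ is the set of live vertices that lie on the boundary of a root in $Q$ and of a root outside $Q$. It must have at most $R$ vertices. We create a parent for $Q$, with credit zero, whose boundary is the border. The other boundary vertices of its children become local if they are live, and dead otherwise.

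*Splitting* a root along a legal cut replaces it by its halves and adds the deleted vertices to $X$. Each exposed vertex gains the credit of every torn node that had it in its interior.

*Updating* inserts or deletes an edge $uv$. An insertion *touches* the atoms of $u$ and $v$, and a deletion touches the atom of $uv$. We *open* all proper ancestors of the touched atoms from the top down: each is discarded and its children become roots. We then add or discard the atom of $uv$.

All four operations produce states. This is immediate for removing and merging. For an insertion, any node in which $u$ or $v$ was local is an ancestor of a touched atom and has been opened. For splitting, legality and induction from the root show that every vertex labeled $Y$ ends up in $X$. A local vertex labeled $A$ keeps that label in every torn node where it occurs, and every untorn child containing it goes to side $A$. It therefore occurs only below the half in which it is local. The same holds for $B$. The boundary bound follows from Eq. 3.

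We do not list the vertices deleted by a split. We only keep flags that identify the members of $X$ on the boundaries of roots. A vertex is flagged when it is removed, or when a node in which it is dead is opened.

**Tables.** A node is *prepared* if its children are prepared and it stores two tables.

The first table has an entry for each interface that admits a cut. The entry holds a cheapest such cut, given by its labels on the bag and by references to the entries of the torn children. It also holds the price, the deleted weight, the exposed vertices with their gains in credit, and the two halves. The halves must themselves be prepared.

The second table has an entry for each $T\subseteq\partial p$ and each type. Consider the graph below $p$ with $T$ and the dead vertices removed, and with $\partial p\setminus T$ distinguished. The entry holds the least weight of an interior set whose removal gives that type, with references to the entries of the children that attain it.

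**Lemma 1** *If every merge involves fewer than $3L$ roots, then a node whose children are prepared can be prepared in constant time.*

**Proof:** A merged node has fewer than $3L$ children and at most $3LR$ vertices in its bag. Taking a half does not increase the number of children and adds at most $R$ vertices to the bag. By Eq. 3, halves can be taken at most $R$ times in succession. Hence all bags and lists of children have constant size.

The price is a sum of a local term and the prices of the children's cuts. We therefore find the cheapest cuts by trying all labelings of the bag and all values $z_q$. The second table is found by trying all subsets of the bag and all types of the children.

The children of a half are children of $p$ or halves stored in their tables, so they are already prepared. We prepare the halves recursively. This recursion has constant branching and depth at most $R$. □

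The credit of a vertex changes only when it is not interior, or as it ceases to be interior. The credit of a node changes only when it is a root, and we then prepare that root again. All tables thus remain correct. A split along a stored cut takes constant time, however many vertices it deletes.

### 3.2 The Staged Greedy Algorithm

Consider a state with $s\ge s_0$ roots. Let $d(v)$ be the number of roots with $v$ on their boundary.

A *chip* is a nonempty set of fewer than $2L$ roots that has a border of size at most $R$ and is connected through shared live vertices outside that border. Two chips with the same border are equal or disjoint. The connecting vertices satisfy $d(v)<2L$, so every root lies in a constant number of chips. All chips can therefore be listed, and radix sorted by border, in $O(s)$ time.

We form disjoint *batches* as follows. For each border in turn, start an empty collection and scan the chips with that border. Skip a chip if it meets an earlier batch, and otherwise add it to the collection. Whenever the collection has at least $M$ roots, declare it a batch and start a new collection. A batch has fewer than $3L$ roots, and its border has at most $R$ vertices.

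**PROCEDURE STAGE**

> 1. Form the batches. If together they contain at least $\gamma s$ roots, merge each batch, set $\delta\leftarrow0$, and stop.
> 2. For each root $p$, let $t(p)$ be the least of the prices of its legal cuts and the ratios $(w(v)-\operatorname{cr}(v))/d(v)$ of its live boundary vertices. If there are none, let $t(p)=\infty$.
> 3. *Choose* the $\lceil\gamma s/2\rceil$ roots of smallest $t(p)$. Let $\delta$ be the maximum of zero and their values $t(p)$.
> 4. For each unchosen root $p$, add $\delta$ to the credit of $p$ and of each live vertex of $\partial p$.
> 5. Split each chosen root for which $t(p)$ is attained by a cut, along a stored cut attaining it. Then, for every other chosen root, remove a vertex that attained $t(p)$.

**ALGORITHM SGA**

> **Input:** *A weighted graph $G$.*
> **Output:** *A $\mathcal C$-cutset of $G$.*
>
> 1. Construct the initial state.
> 2. **While** there are at least $s_0$ roots, run STAGE.
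> 3. Combine the second tables of the remaining roots to find a minimum weight $\mathcal C$-cutset $F'$ of $G-X$.
> 4. Output $X\cup F'$.

The analysis rests on one inequality. A vertex set $F$ *hits* a root $p$ if it contains a live vertex of $\partial p$, or if some legal cut of $p$ deletes only vertices of $F$. Such a cut may delete nothing. A set $U$ of roots is *spared* by $F$ if $F$ hits none of them, and the edges below them with no endpoint in $X\cup F$ form a graph of treewidth at most $\eta$.

Whenever STAGE reaches Step 2, every spared set $U$ satisfies

$$|U|<(1-\gamma)s. \tag{4}$$

We prove this in Section 3.3. Taking $F=V$ shows that more than $\gamma s$ roots have finite $t(p)$, so $\delta$ is finite.

To measure progress, let

$$\Phi=\sum_{p\text{ a root}}3^{|\partial p\setminus X|},\qquad \rho=\frac{\gamma}{2\cdot3^R}.$$

Then $s\le\Phi\le3^Rs$.

**Lemma 2** *A stage takes $O(s)$ time and multiplies $\Phi$ by at most $1-\rho$.*

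**Proof:** The time bound follows from Lemma 1 and linear-time selection. Merging $k\ge M$ roots lowers $\Phi$ by at least $k-3^R\ge k/2$. In Step 5, a chosen root either loses a live boundary vertex or is replaced by two roots with smaller live boundaries. Each chosen root therefore lowers $\Phi$ by at least 1. In both cases the total decrease is at least $\gamma s/2\ge\rho\Phi$. □

A *history* is a sequence of stages and updates applied to an initial state. Let $s_j$ and $\delta_j$ be the values of $s$ and $\delta$ in its $j$-th stage. The history is *valid* if, for every $j$, we have $s_j\ge s_0$ and at most $\gamma s_j/16$ updates occur after stage $j$. The run of SGA is a valid history with no updates.

We view credits as coins. In Step 4, each unchosen root $p$ mints a coin of value $\delta$. Copies go to $p$ and to its live boundary vertices. When a node is torn, its halves and the exposed vertices of its interior receive copies of all its coins. The *heirs* of $p$ are $p$ itself and the halves of any heir that is later torn in a split.

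**Lemma 3** *At the end of any history,*

$$w(X)\le(R+1)(2^{R+1}+1)\sum_j\delta_js_j. \tag{5}$$

**Proof:** A vertex removed in stage $j$ has weight at most $\delta_jd(v)$ plus its credit. By Eq. 2, a split in that stage deletes a weight of at most $\delta_j$ plus the credits of its deleted vertices and torn nodes. The terms other than credits sum to at most $(R+1)\delta_js_j$ in stage $j$.

A vertex enters $X$ only once, and a torn node never returns to the forest. Hence each copy of a coin is counted at most once. By Eq. 3, a root has fewer than $2^{R+1}$ heirs, of which fewer than $2^R$ are torn. Its coin goes to at most $R$ vertices initially, and to at most $R$ more for each torn heir. The coin therefore has at most $(R+1)2^{R+1}$ copies. Stage $j$ mints at most $s_j$ coins, and Eq. 5 follows. □

**Lemma 4** *If a history is valid and $F^*$ is an $\eta$-cutset of its final graph, then*

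$$\sum_j\delta_js_j\le\frac4\gamma\,w(F^*). \tag{6}$$

**Proof:** Consider a stage $j$ with $\delta_j>0$. Call one of its roots *disturbed* if a later update touches an atom that is below it at this stage. At most $\gamma s_j/8$ roots are disturbed.

Every edge below an undisturbed root belongs to the final graph. The roots that are neither disturbed nor hit by $F^*$ therefore form a spared set. By Eq. 4, more than $\gamma s_j$ roots are disturbed or hit. At most $5\gamma s_j/8$ roots are chosen. Thus at least $\gamma s_j/4$ roots are hit, undisturbed and unchosen. Call their coins *good*. It suffices to show that the good coins of all stages have total value at most $w(F^*)$.

For each good coin, fix a *witness* that its root $p$ is hit. The witness is either a live vertex of $F^*\cap\partial p$, or a legal cut of $p$ that deletes only vertices of $F^*$. Its *vertex set* $W$ is that vertex or the deleted set. Its *holders* are the vertices of $W$ and, for a cut, the nodes that it would tear.

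Immediately after Step 4 of the stage that mints the coin,

$$w(W)\ge\text{the total credit of the holders}. \tag{7}$$

Indeed, $t(p)\ge\delta_j$ because $p$ is unchosen. A vertex witness had $w(v)-\operatorname{cr}(v)\ge\delta_jd(v)$ and gained at most $\delta_jd(v)$. A cut witness had price at least $\delta_j$, and among its holders only $p$ gained credit. We say that the witness *covers* every coin of which one of its holders has a copy at that moment. It covers its own coin.

Scan the good coins from the last stage to the first. *Select* the witness of a coin unless that coin is covered by a witness already selected. Then every good coin is covered by a selected witness. We claim that the selected witnesses have disjoint vertex sets.

Consider a good coin minted by $p$ in stage $j$. Suppose that a vertex $v$ of its witness also belongs to an already selected witness $\omega$, from a stage $j'\ge j$. We show that $\omega$ covers the coin, so the coin's own witness is not selected.

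If $v\in\partial p$, then $v$ has held the coin since stage $j$, and we are done. Otherwise $v\in\operatorname{int}(p)$. No heir of $p$ is ever opened, since $p$ is undisturbed. When an heir is torn, each of its interior vertices is deleted, is exposed and receives the coin, or becomes interior to one of the halves. The vertex $v$ is still live after Step 4 of stage $j'$. At that moment, therefore, either $v$ holds the coin, or $v$ is interior to an heir $q$ in the forest.

In the first case $\omega$ covers the coin. In the second case $v$ is on no root's boundary, so $\omega$ is a cut that deletes $v$. This cut tears the node in which $v$ is local and all ancestors of that node. Hence $q$ is a holder of $\omega$, and again $\omega$ covers the coin. This proves the claim.

The selected vertex sets are disjoint subsets of $F^*$. Summing Eq. 7 over them completes the proof. □

Let $c=1+4\gamma^{-1}(R+1)(2^{R+1}+1)$, which is $2^{O(\eta)}$.

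**Theorem 5** *For fixed $\eta$ and $\mathcal C$, SGA runs in $O(n+m)$ time and outputs a $\mathcal C$-cutset whose weight is at most $c$ times the minimum. The same ratio holds if its Steps 3 and 4 are applied after any valid history that ends with fewer than $s_0$ roots.*

**Proof:** Let $F^*$ be a minimum weight $\mathcal C$-cutset. Eqs. 5 and 6 give $w(X)\le(c-1)w(F^*)$. Since $\mathcal C$ is closed under vertex deletion, $F^*\setminus X$ is a $\mathcal C$-cutset of $G-X$. Hence $w(F')\le w(F^*)$, and the ratio follows.

Initially $\Phi\le9(n+m)$. By Lemma 2, the stage times are bounded by a geometric series with sum $O(n+m)$. Step 3 combines a constant number of tables. One traversal of the final forest then lists $F'$, by following the table references, and $X$, which consists of the flagged and the dead vertices. □

### 3.3 A Theorem about Spared Roots

The following theorem implies Eq. 4.

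**Theorem 6** *Suppose that a state has $s\ge s_0$ roots, and that a set $U$ of at least $(1-\gamma)s$ roots is spared by some set $F$. Then the batches contain at least $\gamma s$ roots.*

Let $J$ be the graph obtained as the union, over all $p\in U$, of a clique on $\partial p\setminus X$. We first show that $J$ has small separators. We then bound its treewidth and use a tree decomposition to locate batches.

**Lemma 7** *For every set $S$ of $3\eta+4$ vertices of $J$, the vertices of $J$ can be partitioned into $A,B,Z$ so that no edge of $J$ joins $A$ to $B$ and*

$$|Z\setminus S|<\min(|A\cap S|,|B\cap S|). \tag{8}$$

**Proof:** Let $H$ consist of the live vertices in the bags below $U$ and the edges below $U$ that join them. The set $F$ is disjoint from $J$, and $H-F$ has treewidth at most $\eta$. Apply the separator fact of Section 2 to $H-F$ and $S$. Then

$$|A\cap S|\ge|S|/3-|Z\cap S|>\eta+1-|Z\cap S|\ge|Z\setminus S|,$$

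and the same holds for $B$. Regard the partition as a labeling, and label the vertices of $X\cup F$ by $Y$. Eq. 8 holds, and no edge below $U$ joins $A$ to $B$. We will change the labeling while keeping both properties.

For a node $q$ below $U$, let $a(q)$ and $b(q)$ count the labels $A$ and $B$ on $\partial q$. Let $z(q)$ count the labels $Z$ on $\operatorname{int}(q)$. Call $q$ *whole* if $b(q)=0$ and its interior is all $A$, or if $a(q)=0$ and its interior is all $B$. Every descendant of a whole node is whole.

Suppose that $q$ is not whole and that $z(q)\ge\min(a(q),b(q))$. By symmetry assume $z(q)\ge b(q)$. Relabel all of $\operatorname{int}(q)$ by $A$, and change every $B$ on $\partial q$ to $Z$.

No edge below $q$ now has an endpoint labeled $B$. Other edges have no endpoint in $\operatorname{int}(q)$, so no edge joins $A$ to $B$. Suppose that $k$ of the changed boundary vertices belong to $S$. Since $S$ is disjoint from $\operatorname{int}(q)$, the size of $Z\setminus S$ changes by $b(q)-k-z(q)\le-k$. The size of $B\cap S$ drops by $k$, and $A\cap S$ is unchanged. Thus Eq. 8 is preserved.

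This step makes all nodes below $q$ whole. No ancestor of $q$ was whole before it. Any other whole node stays whole, because its interior is unchanged and its boundary labels can change only to $Z$. The number of whole nodes therefore increases, and after finitely many steps no such $q$ remains.

Now every node with both $A$ and $B$ on its boundary is compound and satisfies $z(q)<\min(a(q),b(q))$. Every other node is whole and has no $Z$ in its interior. By induction from the leaves, the labeling defines a cut of each node of the first kind, and this cut deletes only vertices of $F$. For a root in $U$ the cut would be legal, so $F$ would hit that root. Hence no root in $U$ has both labels on its boundary. Restricting the labeling to $J$ gives the required partition. □

**Lemma 8** *The graph $J$ has a tree decomposition whose bags have at most $K$ vertices.*

**Proof:** We use the recursion of [RS95]. We show by induction on $|W|$ that if $S\subseteq W\subseteq V(J)$ and $|S|\le3\eta+4$, then $J[W]$ has such a decomposition with $S$ contained in one bag.

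If $|W|\le3\eta+4$, one bag suffices. Otherwise enlarge $S$ within $W$ to exactly $3\eta+4$ vertices, and restrict the partition of Lemma 7 to $W$. Eq. 8 still holds. It implies that $A$ and $B$ are nonempty, and that $(S\cap A)\cup Z$ and $(S\cap B)\cup Z$ are smaller than $S$. Apply the induction to $A\cup Z$ and $B\cup Z$ with these two sets. Join the two bags containing them to a new bag $S\cup Z$. Its size is less than $3|S|/2\le K$. □

**Proof of Theorem 6:** Every clique of $J$ lies in a bag. By duplicating bags, we may assume that the decomposition is a rooted binary tree, and that each $p\in U$ is assigned to its own bag containing $\partial p\setminus X$.

Repeatedly detach a minimal remaining rooted subtree to which at least $L$ members of $U$ are assigned. Each detached part has fewer than $2L$ members, and fewer than $L$ members are left at the end. The number of parts is therefore at least $(|U|-L)/(2L)\ge s/(4L)$. The parts form a rooted forest, so at least $s/(8L)$ of them have at most one child part.

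Consider such a part. A live vertex shared by one of its members and a member of $U$ outside it lies in the top bag of the part or in the top bag of its child part. There are at most $2K=R$ such vertices. Call the other live boundary vertices of its members *private*. A vertex is private to at most one part.

The roots outside $U$ have at most $\gamma sR=s/(32L)$ boundary vertices. Discard every part that has one of these as a private vertex. At least $3s/(32L)\ge\gamma s$ parts remain. The members of each form a set $Q$ with $L\le|Q|<2L$ and a border of size at most $R$.

It remains to show that each such $Q$ meets a batch. Divide $Q$ into classes that are connected through live vertices outside its border. These classes are chips, and their borders are subsets of the border of $Q$. For one of these at most $2^R$ subsets, the classes with that border contain at least $L/2^R=M$ roots. If $Q$ met no batch, none of these chips would have been skipped. They would all remain in the last, unfinished collection for that border. But that collection has fewer than $M$ roots, a contradiction. □

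## 4 Changing Graphs

We now let edges be inserted and deleted, while the vertices and their weights stay fixed.

For $\eta\ge2$ the cutset cannot be maintained as an explicit list in sublinear time. Take a clique on $\eta+2$ very heavy vertices. Replace one edge by $k$ paths of length two whose middle vertices have weight 1. An approximate $\eta$-cutset must contain all $k$ middle vertices. After another clique edge is deleted, the treewidth is at most $\eta$ and the cutset must be empty. One update can thus force $k$ changes.

We therefore represent the cutset by a state. By Theorem 5, it suffices to have at all times a valid history that ends with the current graph and fewer than $s_0$ roots.

A split does not visit the nodes that it tears, so we cannot keep parent pointers. The next lemma replaces them.

**Lemma 9** *After a history with at most $D$ stages, the ancestors of a given atom can be found in $O(D)$ time. An update takes $O(D+\log n)$ time and raises $\Phi$ by at most $7L\,3^RD$.*

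**Proof:** Whenever a node becomes a root, create a record for it. When it ceases to be a root, write in that record whether it was merged, opened or split. Add pointers to the records of the resulting roots and, for a split, the interface used. Each atom keeps a pointer to its first record.

Follow the records from the atom, keeping the path to its current root on a stack. A merge pushes a node and an opening pops one. For a split, follow the stored cut down the path to the first untorn node. Its boundary labels determine the side of the atom. Replace the torn nodes on the stack by their halves on that side.

There is at most one push per stage, so there are at most $D$ pushes and $D$ pops. By Eq. 3, each pushed entry is replaced at most $R$ times. The total time is $O(D)$.

Edge atoms are found through a balanced search tree. An update opens at most $2D$ nodes, each with fewer than $3L$ children, and adds at most one atom. Each new root contributes at most $3^R$ to $\Phi$. □

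We keep states at several time scales. Let $G_t$ be the graph after $t$ updates, and let $I=\lceil\log_2n^2\rceil$. Put $c_1=1+(R+1)\rho^{-1}\ln3$, and fix an integer $D=O(\log n)$ such that

$$c_1I+\rho^{-1}\ln D\le D. \tag{9}$$

Let $\sigma_0=s_0$, and let $\sigma_i=s_0D2^i$ for $i\ge1$.

For $0\le i\le I$ and each multiple $t$ of $2^i$, we define a state $P(i,t)$ for $G_t$. The state $P(I,t)$ is the initial state of $G_t$. The others are built as follows.

**PROCEDURE BUILD$(i,t)$**

> 1. Let $t'=\max\{0,\;2^{i+1}(\lfloor t/2^{i+1}\rfloor-1)\}$.
> 2. Starting from $P(i+1,t')$, apply updates $t'+1,\dots,t$.
> 3. **While** there are at least $\sigma_i$ roots, run STAGE.
> 4. Call the result $P(i,t)$.

Step 2 applies at most $3\cdot2^i$ updates.

BUILD must leave its starting state intact. We therefore store the memory of a state in a binary tree indexed by address, and copy the access path on every write. A state uses polynomially many addresses, so each memory access takes $O(\log n)$ time. Starting from an old state requires only a pointer to it. Cells of discarded states are recycled by lazy reference counting.

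**ALGORITHM DSGA**

> **Preprocessing:** Construct $P(I,0),P(I-1,0),\dots,P(0,0)$.
>
> **At update $t$:**
>
> 1. Apply the update to the initial state of $G_{t-1}$, obtaining that of $G_t$.
> 2. For every $i<I$ such that $2^i$ divides $t$, start BUILD$(i,t)$.
> 3. Advance each running BUILD$(i,\cdot)$ by a $2^{-i}$ fraction of its time bound.
> 4. Combine the second tables of the roots of $P(0,t)$, as in Step 3 of SGA.

**Theorem 10** *Fix $\eta$ and $\mathcal C$ as in Section 2, and let $G$ be any graph with fixed positive vertex weights. After $O((n+m)\log n)$ preprocessing, DSGA deterministically processes each edge insertion or deletion in $O(\log^3n)$ worst-case time. It implicitly maintains a $\mathcal C$-cutset $F$ whose weight is at most $c=2^{O(\eta)}$ times the minimum. The value $w(F)$ is available in constant time. Membership in $F$ can be tested in $O(\log^2n)$ time, and $F$ can be listed in $O(\log^2n)$ time per vertex.*

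**Proof:** We check the schedule, the number of stages, the ratio, and the running times.

BUILD$(i,t)$ finishes by update $t+2^i-1$. If $t'>0$, its starting state is ready by update $t'+2^{i+1}-1<t$. If $t'=0$, that state was built in preprocessing. Thus the schedule is feasible, at most one computation runs at each level, and $P(0,t)$ is finished during update $t$.

Each state has a history obtained by following the starting states back to level $I$. We show by induction along this history that it has at most $D$ stages. The starting state of BUILD$(i,t)$ has fewer than $s_0D2^{i+1}$ roots. For $i+1=I$ this holds because $n+m\le2^I$. By Lemma 9 and the induction hypothesis, after Step 2,

$$\Phi\le3^R(2s_0+21L)D2^i\le3^{R+1}s_0D2^i. \tag{10}$$

A stage is run only if $\Phi\ge\sigma_i$. By Lemma 2, level $i$ therefore adds at most $c_1$ stages if $i\ge1$, and at most $c_1+\rho^{-1}\ln D$ stages if $i=0$. Eq. 9 completes the induction.

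In the history of $P(0,t)$, a stage run at level $i$ has $s\ge s_02^i$ roots. The number of updates after it is at most

$$\sum_{k<i}3\cdot2^k<3\cdot2^i\le\gamma s/16.$$

The history is thus valid, and it ends with fewer than $s_0$ roots. Theorem 5 gives the ratio for $F=X\cup F'$.

By Lemmas 2 and 9 and Eq. 10, BUILD$(i,t)$ makes $O(2^i\log n)$ memory accesses. It takes $O(2^i\log^2n)$ time, which is $O(\log^2n)$ per update. There are $O(\log n)$ levels, so an update takes $O(\log^3n)$ time. Preprocessing is one run of SGA with a logarithmic cost per access.

The weight $w(X)$ is accumulated from the removed vertices and the stored deleted weights. The weight $w(F')$ is found in Step 4 of DSGA.

To test a vertex $v$, find the ancestors of its atom by Lemma 9. Going up this path, $v$ becomes dead, becomes local, or reaches the boundary of the root, where its flag is correct. This decides whether $v\in X$. Following the references of the second tables down the same path decides whether $v\in F'$.

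To list $F$, keep a list of the removed vertices and of the splits with positive deleted weight. In the stored cuts and in the second tables, follow only references to entries of positive weight. Each vertex of $F$ is reached with $O(D)$ memory accesses. □

**Corollary 11** *Fix $\eta$ and an MSO sentence $\varphi$. In an arbitrary graph under edge updates, one can deterministically maintain whether the graph has treewidth at most $\eta$ and satisfies $\varphi$, in $O(\log^3n)$ worst-case time per update.*

**Proof:** Run DSGA with unit weights, using types for the conjunction of $\varphi$ and the sentence stating that the treewidth is at most $\eta$. The choice of sentence does not affect $X$. If the treewidth is at most $\eta$, then Eqs. 5 and 6 with $F^*=\emptyset$ give $X=\emptyset$. So if $X\ne\emptyset$ the answer is no. Otherwise the second tables give the type of the whole graph. □

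## Remark.

These results are asymptotic. The constants in the running times grow very quickly with $\eta$, and we report no experiments. For a single loop cutset computation, the ratio 2 of MGA is far better than ours. We leave open whether our time bounds can be achieved with a ratio polynomial in $\eta$, and whether the worst-case update time can be reduced to $O(\log n)$.
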